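\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
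\newcommand{\err}{\mathcal E}
\newcommand{\Xs}{X^\star}
\newcommand{\Xh}{\widehat X}
\newcommand{\Gh}{\widehat G}
\newcommand{\sur}{X^{\rm sur}}
\newcommand{\amp}{\mathfrak a}
\newcommand{\est}{\varepsilon_{\rm stat}}
\newcommand{\wt}{\widetilde}

\title{Signal Shrinkage and Sharp Sample Size of Spectrally Initialized\\
Gradient Descent for Overparameterized Matrix Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient descent for asymmetric matrix sensing with a balancing regularizer, started at the rank-$k$ spectral estimator, when $k$ exceeds the rank $r$ of the target $\Xs\in\R^{d_1\times d_2}$. For Gaussian measurements we determine the trajectory to leading order. If the same measurements are used in both stages, the $k-r$ surplus components imitate the target in measurement space, and gradient descent compensates by shrinking the whole signal by an explicit factor. After an initial phase,
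\[
\|L_tR_t^\top-\Xs\|_2\asymp\left(1+(k-r)\sqrt{\frac{D}{n\,r_s}}\right)\frac1{\eta t},
\]
where $D=d_1+d_2$, $\eta$ is the step size, and $r_s$ is the stable rank of $\Xs$. Hence the population rate $1/(\eta t)$ is attained if and only if $n\gtrsim(k-r)^2D/r_s$. In particular, the factor $k^2$ in a recent guarantee of Chen, Zhang and Zhang cannot be improved. If the initial point is computed from an independent sample, the shrinkage disappears and a sample size linear in $k$, up to logarithms, suffices. The results assume $n\gtrsim\kappa^4kD$, where $\kappa$ is the condition number. They cover a horizon exponential in $\sqrt{n/(\kappa^4kD)}$, as long as $1/(\eta t)$ stays above the noise level.
\end{abstract}

\section{Introduction}

In low-rank matrix sensing one estimates a rank-$r$ matrix $\Xs\in\R^{d_1\times d_2}$ from
\begin{equation}
y_i=\ip{A_i}{\Xs}+\epsilon_i,\qquad i=1,\dots,n.
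\label{eq:model}
\end{equation}
The usual nonconvex method has two stages \cite{tu}. It truncates the singular value decomposition of $M=\frac1n\sum_iy_iA_i$, and then runs gradient descent on a factorization $LR^\top$, using the same measurements. When the factor width $k$ equals $r$, this reuse of data is regarded as harmless. Early analyses needed a sample size quadratic in $r$. St\"oger and Zhu \cite{sz} showed, for positive semidefinite targets and Gaussian measurements, that a linear one is enough.

When $r$ is unknown one takes $k>r$. Write $D=d_1+d_2$, let $\sigma_1\ge\dots\ge\sigma_r$ be the nonzero singular values of $\Xs$, and put $\kappa=\sigma_1/\sigma_r$. For noise level $\sigma$ and step size $\eta$, Chen, Zhang and Zhang \cite{czz} proved that
\begin{equation}
\|L_tR_t^\top-\Xs\|_2\lesssim\max\left\{\frac1{\eta t+1/\sigma_r},\ \kappa\sigma\sqrt{\frac Dn}\right\}
\label{eq:czz}
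\end{equation}
from every initial point in an operator-norm neighborhood of the balanced solution, provided $n\gtrsim\kappa^2D\max\{k^2,\sigma^2/\sigma_r^2\}$. Their experiments start from the rank-$k$ truncation of $M$. The factor $k^2$ comes from the uniform concentration bound that \cite{sz} avoids, so one would expect it to be another artifact of the proof. We show that it is real, and that this very initialization forces it.

\subsection{The model and the question}

As in \cite{czz}, we apply gradient descent with constant step size $\eta$ to
\begin{equation}
\Phi_n(L,R)=\frac1{2n}\sum_{i=1}^n\bigl(\ip{A_i}{LR^\top}-y_i\bigr)^2+\frac18\|L^\top L-R^\top R\|_F^2,
\label{eq:objective}
\end{equation}
where $L\in\R^{d_1\times k}$ and $R\in\R^{d_2\times k}$. Let $M=\sum_js_ju_jv_j^\top$ with $s_1\ge s_2\ge\cdots$. The first $r$ terms estimate $\Xs$. The next $k-r$ terms, which we call the \emph{surplus}, are sampling fluctuation.
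\begin{quote}
The surplus is selected by the same data that drive gradient descent, and it decays only like $1/t$. What does it do to the signal in the meantime?
\end{quote}
The surplus is almost orthogonal to $\Xs$. Its measurements, however, are correlated with the observations, because $\frac1n\sum_iy_i\ip{A_i}{u_jv_j^\top}=s_j>0$. Each surplus component therefore looks like a small positive multiple of $\Xs$, and these $k-r$ contributions add up. Gradient descent cannot remove the surplus quickly, so it cancels the false copy of the signal by shrinking the true one.

\subsection{Results and technical contributions}

\begin{enumerate}
\item \textbf{An explicit trajectory.} Theorem~\ref{thm:main} shows that, up to a small relative error and a geometrically decaying transient,
\[
L_tR_t^\top\approx(1-\theta_t)\Xs+\sum_{j=r+1}^k\frac{s_j\,u_jv_j^\top}{1+2\eta ts_j},
\qquad
\theta_t=\frac1{\|\Xs\|_F^2}\sum_{j=r+1}^k\frac{s_j^2}{1+2\eta ts_j}.
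\]
This holds with high probability for every fixed target.

\item \textbf{A sharp sample size.} In the range of the theorem, \eqref{eq:czz} holds with a bounded constant if and only if $n\gtrsim(k-r)^2D/r_s$, where $r_s=\|\Xs\|_F^2/\sigma_1^2$. For well-conditioned targets this is linear in the rank when $k=2r$, and quadratic when $r=1$. Below the threshold, gradient descent can turn an estimator with vanishing error into an iterate with error of constant order (Remark~\ref{rem:example}).

\item \textbf{A separation between reuse and splitting.} If $M$ is computed from an independent sample, the same formula holds with $\theta_t$ replaced by zero. The factor $k^2$ then becomes $k$ times a squared logarithm.
\end{enumerate}

The proof compares the trajectory with virtual trajectories, following \cite{sz}. Overparameterization creates two obstacles. First, $M$ has no useful gap at $s_k$, so its truncation is unstable. We condition on $M$, which lets all trajectories start at the same point and also isolates the shrinkage as a single term of the gradient. Second, the surplus has no linear restoring force. We show that differences between trajectories nevertheless contract at the same rate $1/t$ as the surplus itself.

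\subsection{Related work}

The indefinite lifting and the block decomposition of Section~\ref{sec:lift} are from \cite{czz}, as is the decay law for a single surplus component of the population objective. The theorem of \cite{czz} covers sub-Gaussian measurements and all $t\ge0$. Ours is restricted to Gaussian measurements and a finite horizon, and has a worse power of $\kappa$.

For $k=r$, leave-one-out arguments show that sample splitting is unnecessary in several nonconvex problems \cite{mwcc}. The virtual sequences of \cite{sz} give the optimal rank dependence in matrix sensing, and Li and Huang \cite{lh} extend them to scaled gradient descent for asymmetric targets. St\"oger and Zhu also show that the uniform concentration bound cannot be improved, using a data-dependent low-rank matrix much like our surplus. That result limits a method of proof. Here we show that a standard algorithm produces such a matrix and keeps it.

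For $k>r$, Zhuo et al.\ \cite{zhuo} introduced the blockwise operator-norm analysis in the positive semidefinite model and state a guarantee with sample size linear in $k$ up to logarithms. Appendix~\ref{app:psd} shows that such a guarantee cannot cover the spectral estimator computed from the same sample. Xiong et al.\ \cite{xdd} prove a sublinear lower bound for symmetric matrix factorization, which is a population effect. Small random initialization gives guarantees whose sample size does not depend on $k$ \cite{ss,ssx}; there the surplus is kept negligible. Table~\ref{tab} summarizes the closest results.

\begin{table}[ht]
\centering\small
\caption{Sample sizes for bounded $\kappa$ and small noise. The last two rows concern times $t\le T$, and both assume $n\gtrsim kD\ell^2$, with the logarithmic factor $\ell$ of \eqref{eq:omega}.}
\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
Reference & Width & Initial point & Sample size\\
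\midrule
\cite{sz,lh} & $k=r$ & spectral, same sample & $rD$ suffices\\
\cite{czz} & $k\ge r$ & any point of the basin & $k^2D$ suffices\\
This paper & $k>r$ & spectral, same sample & $(k-r)^2D/r$ necessary and sufficient\\
This paper & $k>r$ & spectral, independent sample & $kD\ell^2$ suffices\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Organization}
Section~\ref{sec:main} states the results. Section~\ref{sec:dyn} contains the deterministic analysis and Section~\ref{sec:emp} the probabilistic one. Section~\ref{sec:proof} combines them, and Section~\ref{sec:concl} lists what remains open. The appendices treat the spectral estimator and the positive semidefinite model.

\subsection{Notation}
The operator, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We also use
\[
\|Y\|_{(k)}=\max\{\ip Y{Y'}:\rank Y'\le k,\ \|Y'\|_F=1\},
\qquad \|Y\|_2\le\|Y\|_{(k)}\le\sqrt k\|Y\|_2.
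\]
For a symmetric matrix $H$, $\lambda_j(H)$ is the $j$-th largest eigenvalue, $H^\dagger$ is the pseudoinverse, and $\mathsf P(H)$ is the projector onto the range. A matrix written $O(x)$ has operator norm $\lesssim x$. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend at most on the constant $C_0$ in \eqref{eq:regular}.

\subsection{Standard tools}
We use Bernstein's inequality and the following facts.
\begin{enumerate}[label=(T\arabic*),itemsep=0.1em]
\item\label{T1} The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+x$ of $\sqrt a$ with probability at least $1-2e^{-x^2/2}$. Up to a constant factor, the upper bound holds for any independent centered Gaussian entries of variance at most one \cite{ver}.
\item\label{T2} The unit sphere of $\R^d$ has a $1/4$-net of size at most $9^d$, and $\|Y\|_2\le2\max|u^\top Yv|$ over two such nets \cite{ver}.
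\item\label{T3} Let $\cB:\R^{d_1\times d_2}\to\R^n$ have independent $\mathcal N(0,1/n)$ entries, with $n\ge CkD$. With probability at least $1-e^{-D}$,
$|\ip{(\cB^*\cB-I)Y}{Y'}|\lesssim\sqrt{kD/n}\,\|Y\|_F\|Y'\|_F$
for all $Y,Y'$ of rank at most $4k$. This is the restricted isometry property \cite{cp,dirksen} followed by polarization.
\item\label{T4} If $H,H'\succeq0$ have equal rank and all their nonzero eigenvalues are at least $\lambda$, then
$\|\mathsf P(H)-\mathsf P(H')\|_2\le\|H-H'\|_2/\lambda$ and $\|H^\dagger-H'^\dagger\|_2\le3\|H-H'\|_2/\lambda^2$ \cite{wedin}.
\end{enumerate}

\section{Model and main results}
\label{sec:main}

\subsection{Observation model}
The target $\Xs=P\Sigma Q^\top$, with $\Sigma=\diag(\sigma_1,\dots,\sigma_r)$, is fixed. In \eqref{eq:model}, the entries of the $A_i$ are $\mathcal N(0,1)$, the $\epsilon_i$ are $\mathcal N(0,\sigma^2)$ with $\sigma\ge0$, and all are independent. We assume $1\le r<k\le\min\{d_1,d_2\}/8$ and put
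\[
m=k-r,\quad \tau=\|\Xs\|_F,\quad \nu=\sqrt{\frac Dn},\quad \delta=\sqrt k\,\nu,\quad \est=\kappa\sigma\nu,\quad
\amp=m\sqrt{\frac D{n\,r_s}}=\frac{m\nu\sigma_1}\tau .
\]
Let $Z_t=[L_t^\top,R_t^\top]^\top$ be the gradient descent iterates for \eqref{eq:objective}, and write $X_t=L_tR_t^\top$ and $\err_t=X_t-\Xs$. Put $U_\pm=2^{-1/2}[P^\top,\pm Q^\top]^\top$, and complete these to an orthogonal matrix $\cU=[U_+,U_-,U_0]$. Balanced factors of $\Xs$ have Gram matrix $M_+=2U_+\Sigma U_+^\top$.

The \emph{spectral initialization} gives $L_0$ the columns $\sqrt{s_j}u_j$ and $R_0$ the columns $\sqrt{s_j}v_j$, for $j\le k$. We set $\chi=1$ if $M$ is computed from the measurements in \eqref{eq:objective}, and $\chi=0$ if it is computed from an independent copy of them. Define
\begin{equation}
\sur_t=\sum_{j=r+1}^k\frac{s_j}{1+2\eta ts_j}u_jv_j^\top,\qquad
\theta_t=\frac{\ip M{\sur_t}}{\tau^2}=\frac1{\tau^2}\sum_{j=r+1}^k\frac{s_j^2}{1+2\eta ts_j}.
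\label{eq:theta}
\end{equation}
For an initial scale $\rho>0$ and a horizon $T$, let
\begin{equation}
g_t=\frac1{\eta t+1/\rho},\quad q=1-\frac{\eta\sigma_r}4,\quad \ell=\log(e+\eta\rho T),\quad
\omega=\frac\rho{\sigma_r}+\kappa^2\delta\ell+\frac{\est}{g_T}.
\label{eq:omega}
\end{equation}
Our standing conditions, with $c$ a sufficiently small constant, are
\begin{equation}
0<\eta\le\frac1{4\sigma_1},\qquad T\le e^D,\qquad \omega\le c.
\label{eq:cond}
\end{equation}
For the spectral initialization we take $\rho=\tau\nu$, so that $\rho/\sigma_r\le\kappa\delta$. The last condition then says that $n\ge C\kappa^4kD\ell^2$ and $g_T\ge C\est$.

\subsection{Main results}

\begin{theorem}[Trajectory from the spectral initialization]
\label{thm:main}
Let $\rho=\tau\nu$ and assume \eqref{eq:cond}. With probability at least $1-Ce^{-cD}$, we have $\|Z_0Z_0^\top-M_+\|_2\lesssim\rho$ and, for all $0\le t\le T$,
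\begin{equation}
\bigl\|X_t-(1-\chi\theta_t)\Xs-\sur_t\bigr\|_2\lesssim(1+\chi\amp)(\omega g_t+\rho q^t).
\label{eq:law}
\end{equation}
Moreover, $\|\sur_t\|_2\asymp g_t$, $\ \|\theta_t\Xs\|_2\asymp\amp g_t$, and $\|\err_t\|_F\lesssim\sqrt k\,g_t$. All constants are absolute.
\end{theorem}

\begin{corollary}[Sharp sample size]
\label{cor:sharp}
On the event of Theorem~\ref{thm:main}, $\|\err_t\|_2\lesssim(1+\chi\amp)g_t$ for all $t\le T$. If $T\ge t_0:=\lceil1/(\eta\rho)\rceil$, then
\begin{equation}
\|\err_t\|_2\asymp\frac{1+\chi\amp}{\eta t}\qquad(t_0\le t\le T),
\label{eq:two}
\end{equation}
and the best constant in \eqref{eq:czz} on $0\le t\le T$ is of order $1+\chi\amp$. With reused data it is bounded if and only if $n\gtrsim(k-r)^2D/r_s$. With split data it is always bounded.
\end{corollary}

The upper bound for split data uses only one property of the initial point. Fix $C_0\ge1$, and call $Z_0$ \emph{regular at scale $\rho$} if
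\begin{equation}
\|Z_0Z_0^\top-M_+\|_2\le C_0\rho,\qquad \lambda_m(U_0^\top Z_0Z_0^\top U_0)\ge\rho/C_0 .
\label{eq:regular}
\end{equation}

\begin{proposition}
\label{prop:indep}
Let $Z_0$ be regular at some scale $\rho$ and independent of the data, and assume \eqref{eq:cond}. With probability at least $1-Ce^{-cD}$, $\|\err_t\|_2\lesssim g_t$ for all $t\le T$.
\end{proposition}

If $0<\est\ll\rho\ll\sigma_r$, we can choose $T$ with $g_T\asymp\est$. Provided this $T$ is at most $e^D$, the accuracy $O(\est)$ is then reached from $n\gtrsim\kappa^4kD\log^2(\rho/\est)$ measurements.

\begin{remark}
\label{rem:example}
Take $r=1$, $\sigma_1=1$, $\sigma=0$, $\eta=1/4$, $T=t_0$, and $n=C_1kD$ with a large constant $C_1$. Let $k\to\infty$. The initial error is $O(k^{-1/2})$, and with split data the error stays $O(k^{-1/2})$. With reused data, \eqref{eq:two} gives $\|\err_{t_0}\|_2\asymp1/C_1$.

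Truncating the iterate afterwards does not help. In the general setting, for $t_0\le t\le T$, \eqref{eq:law} gives $\|X_t\|_2=(1-\theta_t)\sigma_1+O((1+\omega\amp)g_t)$. When $\amp$ is large, every truncation of $X_t$ therefore has error $\gtrsim\amp g_t$.
\end{remark}

\section{Lifted dynamics with a moving target}
\label{sec:dyn}

This section is deterministic. It allows a large perturbation of the gradient in the direction of $\Xs$, and treats it as a rescaling of the target.

\subsection{The lifted recursion}
\label{sec:lift}
For $Y\in\R^{d_1\times d_2}$ let $\wt Y=\cU^\top\left[\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right]\cU$. For a $D\times D$ matrix $H$ let $\pi(H)$ be the upper right $d_1\times d_2$ block of $\cU H\cU^\top$. The map $\pi$ does not increase rank or any of our norms. Blocks are indexed by superscripts $+,-,0$. With $W_t=\cU^\top Z_tZ_t^\top\cU$ we have
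\[
X_t=\pi(W_t),\qquad \wt{\Xs}=\diag(\Sigma,-\Sigma,0),\qquad \pi(\diag(2\Sigma,0,0))=\Xs .
\]
Put $\cA Y=n^{-1/2}(\ip{A_i}Y)_i$, $\xi=n^{-1/2}(\epsilon_i)_i$, and $\Delta_t=(\cA^*\cA-I)\err_t-\cA^*\xi$. Differentiating \eqref{eq:objective} gives the lifting of \cite{czz}:
\begin{equation}
\cU^\top Z_{t+1}=\bigl(I-\eta\cR(W_t,\Delta_t)\bigr)\cU^\top Z_t,\qquad
\cR(W,\Delta)=\tfrac12W-\wt{\Xs}+\wt\Delta .
\label{eq:update}
\end{equation}
Thus $W_{t+1}=\Psi(W_t,\Delta_t)$, where $\Psi(W,\Delta)=(I-\eta\cR)W(I-\eta\cR)$.

Suppose that $\Delta=\vartheta\Xs+\Gamma$ with $|\vartheta|\le1/8$, and set
\[
\Sigma_\vartheta=(1-\vartheta)\Sigma,\quad W^\circ=\diag(2\Sigma_\vartheta,0,0),\quad \cD=\diag(0,\Sigma_\vartheta,0),\quad V=W-W^\circ,\quad \Omega=\tfrac12V+\wt\Gamma .
\]
Then $\cR=\cD+\Omega$ and $\cD W^\circ=0$. Expanding the product gives
\begin{align}
\Psi(W,\Delta)&=W^\circ+\cL(V)-\eta(\wt\Gamma W^\circ+W^\circ\wt\Gamma)+\cQ(V),\label{eq:expand}\\
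\cL(V)&=(I-\eta\cD)V(I-\eta\cD)-\tfrac\eta2(VW^\circ+W^\circ V),\notag\\
\cQ(V)&=-\eta\Omega V(I-\eta\cD)-\eta(I-\eta\cD)V\Omega+\eta^2\Omega W^\circ\Omega+\eta^2\Omega V\Omega.\notag
\end{align}
The term $\wt\Gamma W^\circ+W^\circ\wt\Gamma$ has zero $00$ block. We need two further properties.

\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} The map $\cL$ acts blockwise. It sends a block $H$ to $H-\eta(\Sigma_\vartheta H+H\Sigma_\vartheta)$ in positions $++$ and $+-$, to $(I-\eta\Sigma_\vartheta)H$ in positions $+0$ and $-0$, and to $(I-\eta\Sigma_\vartheta)H(I-\eta\Sigma_\vartheta)$ in position $--$. These maps contract the operator and Frobenius norms by the factor $1-\frac78\eta\sigma_r$. The $00$ block is unchanged.

\item\label{P2} Each block of $\cQ(V)$ is a sum of boundedly many products. Each product is $\eta$ times two blocks, or $\eta^2$ times three blocks, of $V$ or $\wt\Gamma$. Bounded diagonal factors from $I-\eta\cD$ and $\eta W^\circ$ may be inserted. The indices of the blocks form a path from the row index to the column index. In particular, a product made only of $V^{++}$ lies in position $++$, and one made only of $V^{00}$ lies in position $00$. Every other product contains a block of $\wt\Gamma$ or one of $V^{+-},V^{+0},V^{--},V^{-0}$, possibly transposed.
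\end{enumerate}

\subsection{Tracking one trajectory}
Fix a matrix $N$ with $\ip N\Xs=0$ and $\|N\|_2\lesssim\nu$. If $N=0$, put $\zeta=0$. Otherwise assume $\rho=\tau\nu$ and put $\zeta=\delta^2\sigma_1$, so that $\zeta\le\omega\sigma_r$. Let $K\ge1$ be a constant, to be chosen in Section~\ref{sec:emp}. \emph{Until it is chosen, implied constants do not depend on $K$.} We assume that $\bar\omega:=K\omega$ is sufficiently small.

Call $Z_0,\dots,Z_t$, with $t\le T$, \emph{admissible} if $Z_0$ is regular at scale $\rho$ and, for $s<t$, the update \eqref{eq:update} holds with some matrix $\Delta_s$ of the form
\begin{equation}
\Delta_s=\vartheta_s\Xs+\Gamma_s,\qquad \vartheta_s=\frac{\ip N{X_s}}\tau,\qquad
\|\Gamma_s\|_2\le\gamma_s:=K(\delta g_s+\sigma\nu).
\label{eq:adm}
\end{equation}
For $s\le t$, define $V_s$ from $W_s$ and $\vartheta_s$ as above, and let
\begin{gather*}
a_s=\|V_s^{++}\|_2,\qquad p_s=\max\{\|V_s^{+-}\|_2,\|V_s^{+0}\|_2,\|V_s^{--}\|_2,\|V_s^{-0}\|_2\},\\
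G_s=W_s^{00},\qquad \Gh_s=G_s-W_s^{0+}(W_s^{++})^{-1}W_s^{+0}.
\end{gather*}
The Schur complement $\Gh_s$ is positive semidefinite and has rank at most $m$.

Put $\beta_s=\rho q^s+\kappa\gamma_s+\kappa^2\delta g_s$. Since $g_{s+1}\ge(1-\eta\rho)g_s\ge qg_s$ and $\eta\sum_{s<T}g_s\le2\ell$, for $s\le T$ we have
\begin{equation}
\rho q^s\le g_s,\qquad \beta_s\le\rho q^s+2\bar\omega g_s\lesssim g_s,\qquad
\sum_{j<T}(\eta\beta_j+\eta^2g_j^2)\lesssim\bar\omega .
\label{eq:sums}
\end{equation}
From $\tau\ge\sqrt r\sigma_r$ we get
\begin{equation}
r\nu\sigma_1/\tau\le\kappa\delta .
\label{eq:rank}
\end{equation}
Finally, if $h_s\ge0$ and $h_{s+1}\ge qh_s$, induction shows that for nonnegative $x_s$
\begin{equation}
x_{s+1}\le(1-\tfrac12\eta\sigma_r)x_s+\eta\sigma_rh_s\quad(s<t)
\qquad\Longrightarrow\qquad x_t\le q^tx_0+4h_t .
\label{eq:compare}
\end{equation}
The sequences $g_s,\gamma_s,\beta_s$ all satisfy the condition on $h_s$.

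For $H\succeq0$ write $\cF_t(H)=H(I+\eta tH)^{-1}=(H^\dagger+\eta t\,\mathsf P(H))^\dagger$.

\begin{lemma}
\label{lem:track}
An admissible sequence satisfies $|\vartheta_t|\le1/8$, $W_t^{++}\succeq\sigma_rI$, and
\begin{gather}
p_t+\|G_t-\Gh_t\|_2\lesssim\beta_t,\qquad a_t\lesssim\beta_t+\zeta q^t,\qquad
\|V_t\|_F+\|\err_t\|_F\lesssim\sqrt k\,g_t,\label{eq:blocks}\\
\|\Gh_t-\cF_t(\Gh_0)\|_2\lesssim\bar\omega g_t.\label{eq:riccati}
\end{gather}
The matrix $\Gh_t$ has exactly $m$ nonzero eigenvalues, all of order $g_t$, and for $s<t$
\begin{equation}
\Gh_{s+1}=\Gh_s(I-\tfrac\eta2\Gh_s)^2+O(\eta\beta_sg_s).
\label{eq:schur}
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $t$, with the following weaker hypothesis for all $s<t$:
\begin{equation}
p_s\le2C_0g_s,\quad a_s\le\sqrt{\bar\omega}\,\sigma_r,\quad |\vartheta_s|\le\tfrac18,\quad
\frac{g_s}{4C_0}\le\lambda_m(\Gh_s)\le\|\Gh_s\|_2\le2C_0g_s .
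\label{eq:weak}
\end{equation}
It implies $W_s^{++}\succeq\sigma_rI$ and $\|G_s-\Gh_s\|_2\le p_s^2/\sigma_r\le p_s$. At time zero, $\sigma_1|\vartheta_0|\le\sigma_1\|N\|_2\|\err_0\|_*/\tau\lesssim\zeta$. Hence \eqref{eq:regular} gives $p_0\le C_0\rho$ and $a_0\lesssim\rho+\zeta$, and places the $m$ nonzero eigenvalues of $\Gh_0$ in $[\rho/(2C_0),C_0\rho]$. So \eqref{eq:weak} holds at $s=0$.

\emph{The four blocks in $p_t$.} By \eqref{eq:expand}, \ref{P1} and \ref{P2},
\[
p_{s+1}\le(1-\tfrac78\eta\sigma_r)p_s+C\eta\sigma_1\gamma_s+C\eta(p_s+\gamma_s)(a_s+g_s)
\le(1-\tfrac12\eta\sigma_r)p_s+C\eta\sigma_1\gamma_s .
\]
Thus \eqref{eq:compare} gives $p_t\le C_0\rho q^t+C\kappa\gamma_t$. This is $O(\beta_t)$ and at most $2C_0g_t$.

\emph{The signal block.} In the same way,
\[
\|W_{s+1}^{++}-2(1-\vartheta_s)\Sigma\|_2\le(1-\tfrac34\eta\sigma_r)a_s+C\eta\sigma_r\beta_s ,
\]
so $W_{s+1}^{++}\succeq\sigma_rI$. To bound $a_{s+1}$ we must add $2\sigma_1|\vartheta_{s+1}-\vartheta_s|$, which vanishes if $N=0$. By \eqref{eq:expand}, the $00$ block of $W_{s+1}-W_s$ has norm $O(\eta g_s^2)$, and its rank is at most $2k$. The other blocks have rank at most $r$ and norm $O(\eta\sigma_1(a_s+\beta_s))$. If $N\ne0$, then \eqref{eq:rank} and $g_s\le\tau\nu$ give
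\[
\sigma_1|\vartheta_{s+1}-\vartheta_s|
\lesssim\frac{\sigma_1\nu}\tau\,\eta\bigl[r\sigma_1(a_s+\beta_s)+kg_s^2\bigr]
\le\eta\sigma_r\bigl[\kappa^2\delta(a_s+\beta_s)+\kappa\delta^2g_s\bigr].
\]
Since $\kappa^2\delta\le\omega$, we obtain $a_{s+1}\le(1-\frac12\eta\sigma_r)a_s+C\eta\sigma_r\beta_s$. Hence $a_t\lesssim\beta_t+\zeta q^t\lesssim\omega\sigma_r$.

\emph{The null block.} Write $Z_s^+=U_+^\top Z_s$, and similarly $Z_s^-$ and $Z_s^0$. Let $J_s$ be the projector onto the $m$-dimensional kernel of $Z_s^+$, so that $\Gh_s=(Z_s^0J_s)(Z_s^0J_s)^\top$. The matrices $Z_s^-$, $Z_s^0$ and $Z_{s+1}^0$ are $O(\sqrt{g_s})$. Since $Z_s^+J_s=0$, the update gives
\begin{align*}
Z_{s+1}^+J_s&=-\eta(\Omega^{+-}Z_s^-+\Omega^{+0}Z_s^0)J_s=O(\eta\beta_s\sqrt{g_s}),\\
Z_{s+1}^0J_s&=Z_s^0J_s-\eta(\Omega^{0-}Z_s^-+\Omega^{00}Z_s^0)J_s=(I-\tfrac\eta2\Gh_s)Z_s^0J_s+O(\eta\beta_s\sqrt{g_s}).
\end{align*}
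The two projectors have equal rank, so the first line yields
\[
\|J_{s+1}-J_s\|_2=\|(I-J_{s+1})J_s\|_2\le\|Z_{s+1}^+J_s\|_2/\sqrt{\sigma_r}\lesssim\eta\beta_s .
\]
We may therefore replace $J_s$ by $J_{s+1}$ on the left of the second line. Taking Gram matrices proves \eqref{eq:schur}. As $\eta\beta_s$ is small, $\Gh_{s+1}$ has rank $m$ and nonzero eigenvalues of order $g_s$.

The main term of \eqref{eq:schur} has the same range as $\Gh_s$, and its pseudoinverse is $\Gh_s^\dagger+\eta\mathsf P(\Gh_s)+O(\eta^2g_s)$. By \ref{T4},
\[
\mathsf P(\Gh_{s+1})=\mathsf P(\Gh_s)+O(\eta\beta_s),\qquad
\Gh_{s+1}^\dagger=\Gh_s^\dagger+\eta\mathsf P(\Gh_s)+O\Bigl(\frac{\eta\beta_s+\eta^2g_s^2}{g_s}\Bigr).
\]
Sum these relations, using \eqref{eq:sums}, $g_s\ge g_t$ and $\eta t\le1/g_t$. We find
\[
\Gh_t^\dagger=\Gh_0^\dagger+\eta t\,\mathsf P(\Gh_0)+O(\bar\omega/g_t).
\]
A second use of \ref{T4} gives \eqref{eq:riccati}. The nonzero eigenvalues of $\cF_t(\Gh_0)$ lie in $[g_t/(2C_0),C_0g_t]$, so the last part of \eqref{eq:weak} holds at time $t$.

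\emph{The scalar $\vartheta_t$.} We have $\sqrt r\,\zeta\le\kappa\delta\sqrt k\,\rho$, because $\sqrt r\sigma_1\le\kappa\tau$. Hence $\|V_t\|_F\lesssim\sqrt r\,a_t+\sqrt k\,g_t\lesssim\sqrt k\,g_t$. Also
\begin{equation}
X_t=(1-\vartheta_t)\Xs+\pi(V_t),\qquad \tau\vartheta_t=\ip N{\pi(V_t)}.
\label{eq:product}
\end{equation}
Since $\rank V_t\le2k$, this gives $\tau|\vartheta_t|\lesssim\delta\sqrt k\,g_t$. Therefore $\|\err_t\|_F\lesssim\sqrt k\,g_t$. If $N\neq0$ it also gives $|\vartheta_t|\lesssim\delta^2$, which completes the induction.
\end{proof}

\subsection{Contraction between two trajectories}
Each trajectory has Frobenius error up to $\sqrt k\,g_t$. The next lemma keeps two of them within a small multiple of $g_t$ of each other.

\begin{lemma}
\label{lem:stab}
Let $(Z_s)_{s\le t}$ and $(Z'_s)_{s\le t}$ be admissible, with $Z_0=Z_0'$. Suppose that for all $s<t$ we have $\|W_s-W'_s\|_F\le g_s$ and
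\begin{equation}
\Delta_s-\Delta'_s=H_s+H'_s,\qquad \|H_s\|_{(k)}\lesssim\kappa\delta g_s,\qquad \|H'_s\|_2\lesssim\kappa\nu\zeta q^s .
\label{eq:forcing}
\end{equation}
Then $\|W_t-W'_t\|_F\lesssim\bar\omega g_t$.
\end{lemma}

\begin{proof}
Put $\Xi_s=W_s-W'_s$. Let $z_s=\|\Xi_s^{00}\|_F$, and let $x_s$ be the Frobenius norm of the rest of $\Xi_s$. Dropping the index $s$, write
\[
\Xi_{s+1}=[\Psi(W,\Delta)-\Psi(W',\Delta)]+[\Psi(W',\Delta)-\Psi(W',\Delta')].
\]

\emph{The second bracket.} With $\Theta=\wt\Delta-\wt{\Delta'}$, it equals
\[
-\eta\,\Theta W'\bigl(I-\eta\cR(W',\Delta)\bigr)-\eta\bigl(I-\eta\cR(W',\Delta')\bigr)W'\Theta .
\]
Note that $\|\wt YB\|_F\le\sqrt2\|Y\|_{(k)}\|B\|_2$ whenever $\rank B\le k$. If $\zeta\ne0$, then $\|W'\|_F\lesssim\tau$ by \eqref{eq:blocks}, and $\kappa\nu\zeta q^s\tau\le\sigma_r\kappa^2\delta^2g_s$. So the whole bracket has Frobenius norm $O(\eta\sigma_r\kappa^2\delta g_s)$.

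The last block columns of $W'$, $\cR(W',\Delta)$ and $\cR(W',\Delta')$ are $O(g_s)$. Thus the last block column of $W'(I-\eta\cR)$ is $O(g_s)$ for either choice of $\cR$, and it has rank at most $k$. The $00$ block of the bracket therefore has Frobenius norm $O(\eta g_s\kappa\delta(g_s+\zeta q^s))$.

\emph{The first bracket, outside the $00$ block.} Apply \eqref{eq:expand} to both terms with the same $\vartheta$ and $\Gamma$. The bracket is $\cL(\Xi)+\cQ(V)-\cQ(V-\Xi)$. Telescope the products in \ref{P2}, so that each term contains one block of $\Xi$, which we measure in Frobenius norm. If this block is not $\Xi^{00}$, the term is $O(\eta(a_s+g_s)x_s)=O(\eta\omega\sigma_rx_s)$. If it is $\Xi^{00}$, the path must enter or leave the index $0$ through a block of norm $O(\beta_s)$, and the term is $O(\eta\beta_sg_s)$. By \ref{P1},
\[
x_{s+1}\le(1-\tfrac12\eta\sigma_r)x_s+C\eta\sigma_r(\omega\beta_s+\kappa^2\delta g_s).
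\]
Now \eqref{eq:compare} gives $x_s\lesssim\min\{\beta_s,\omega g_s\}$ for all $s\le t$.

\emph{The first bracket, in the $00$ block.} The product $-\eta G^2$ in $\cQ(V)^{00}$ contributes $-\eta(G\Xi^{00}+\Xi^{00}G')$. Any other term containing $\Xi^{00}$ is $O((\eta\gamma_s+\eta^2g_s^2)z_s)$. A term containing another block of $\Xi$ has a further factor in the last block row or column, so it is $O(\eta g_sx_s)$. Replacing $G,G'$ by $\Gh,\Gh'$ costs $O(\eta\beta_sz_s)$. Since $z_s\le g_s$, the two brackets together give
\begin{equation}
z_{s+1}\le\bigl\|\Xi^{00}-\eta(\Gh\Xi^{00}+\Xi^{00}\Gh')\bigr\|_F+C\eta g_s\bigl(\beta_s+\eta g_s^2+\kappa\delta\zeta q^s\bigr).
\label{eq:z}
\end{equation}

Let $\mu_s=\min\{\lambda_m(\Gh_s),\lambda_m(\Gh'_s)\}$, so that $\mu_s\asymp g_s$. Consider the orthogonal projection $\mathcal P(B)=(I-\mathsf P(\Gh))B(I-\mathsf P(\Gh'))$. The self-adjoint map $B\mapsto B-\eta(\Gh B+B\Gh')$ is the identity on the range of $\mathcal P$. Its other eigenvalues lie in $[0,1-\eta\mu_s]$. Hence the first term of \eqref{eq:z} is at most
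\[
(1-\eta\mu_s)z_s+\eta\mu_s\|\mathcal P(\Xi^{00})\|_F .
\]
But $\mathcal P(\Gh-\Gh')=0$. Only the difference of the two corrections $W^{0+}(W^{++})^{-1}W^{+0}$ survives the projection, and its Frobenius norm is $O(x_s)=O(\beta_s)$.

On the other hand, \eqref{eq:schur} for both sequences gives $\mu_{s+1}\ge\mu_s(1-\eta\mu_s)(1-C\eta\beta_s)$. When we divide, the factors $1-\eta\mu_s$ cancel:
\[
\frac{z_{s+1}}{\mu_{s+1}}\le(1+C\eta\beta_s)\frac{z_s}{\mu_s}+C\eta\bigl(\beta_s+\eta g_s^2+\kappa\delta\zeta q^s\bigr).
\]
We have $z_0=0$ and $\eta\sum_s\zeta q^s\le4\zeta/\sigma_r\le4\omega$. Together with \eqref{eq:sums}, this yields $z_t\lesssim\bar\omega\mu_t\lesssim\bar\omega g_t$.
\end{proof}

\section{Empirical perturbations and the main induction}
\label{sec:emp}

We now show that gradient descent is admissible. In this section $\chi=0$ refers to any initial point that is independent of the data.

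\subsection{Conditioning on the spectral estimator}
We use Gaussian conditioning, as in \cite{bolt}. Suppose first that $\chi=1$. Let $\Xh=\Xs/\tau$, $h=\cA\Xh$, and $\Pi Y=Y-\ip\Xh Y\Xh$. As a measurable function of $(h,\xi)$, choose an orthonormal basis $e_1,\dots,e_n$ of $\R^n$ with $h,\xi\in\operatorname{span}(e_1,e_2)$. Put
\[
N_j=\Pi\cA^*e_j,\qquad N=\Pi\cA^*h .
\]
The operator $\cA\Pi$ is independent of $(h,\xi)$. So the $N_j$ are independent of each other and of $(h,\xi)$, and each is distributed as the image under $\Pi$ of a matrix with independent $\mathcal N(0,1/n)$ entries. For $j\ge3$, add an independent $\mathcal N(0,1/n)$ multiple of $\Xh$ to $N_j$, and call the result $B_j$. Define
\[
\cB Y=(\ip{B_j}Y)_{j\ge3},\qquad \cT=\cB^*\cB-I .
\]
Then $\cB$ has independent $\mathcal N(0,1/n)$ entries and is independent of $\mathcal S=(h,\xi,N_1,N_2)$. The tuple $\mathcal S$ determines $N$, $\cA^*\xi$, and
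\begin{equation}
M=\cA^*(\tau h+\xi)=\|h\|_2^2\,\Xs+\tau N+\cA^*\xi .
\label{eq:M}
\end{equation}
It therefore determines $Z_0$. Polarizing the identity
\[
\|\cA Y\|_2^2=\|h\|_2^2\ip\Xh Y^2+2\ip\Xh Y\ip NY+\sum_{j=1}^n\ip{N_j}Y^2
\]
gives
\begin{equation}
\Delta_t=\frac{\ip N{X_t}}\tau\Xs+\Gamma_t,\qquad \Gamma_t=\cK\err_t+\Pi\cT\Pi\err_t-\cA^*\xi,
\label{eq:decomp}
\end{equation}
where
\[
\cK Y=\ip\Xh Y\bigl((\|h\|_2^2-1)\Xh+N\bigr)+\sum_{j\le2}\ip{N_j}YN_j .
\]
The first term of $\Delta_t$ is the source of the shrinkage.

If $\chi=0$, take $\Pi=I$ and $N=0$, and choose the basis from $\xi$ alone. Put $B_j=N_j$ and $\mathcal S=(Z_0,\xi,N_1,N_2)$, and omit the first term of $\cK$. Then \eqref{eq:decomp} and the independence of $\cB$ and $\mathcal S$ still hold.

\subsection{Virtual sequences}
Let $\cO$ consist of the matrices $uv^\top$ with $u,v$ in the nets of \ref{T2}, together with $\Xh$ if $\chi=1$. In both cases
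\begin{equation}
\|\Pi Y\|_2\le3\max_{E\in\cO}|\ip EY| .
\label{eq:net}
\end{equation}
For $E\in\cO$ let $\Pi_EY=Y-\ip EYE$. The maps $\Pi$ and $\Pi_E$ increase $\|\cdot\|_{(k)}$ by a factor of at most two.

The virtual sequence $Z_t^E$ starts at $Z_0$ and follows \eqref{eq:update} and \eqref{eq:decomp}, with $\cT$ replaced by $\Pi_E\cT\Pi_E$. It is a function of $\mathcal S$ and $\cB\Pi_E$, which are jointly independent of $\cB E$. Write $Y_t=\Pi\err_t$ and $Y_t^E=\Pi\err_t^E$. These matrices have rank at most $2k$, and their difference has rank at most $3k$.

\begin{lemma}
\label{lem:event}
With probability at least $1-Ce^{-D}$ the following hold.
\begin{enumerate}[label=(\roman*),itemsep=0.1em]
\item $\|N\|_2\lesssim\nu$, $\ |\|h\|_2^2-1|\lesssim\nu$, $\ \|\cA^*\xi\|_2\lesssim\sigma\nu$, and $\|\cK Y\|_2\lesssim\nu\|Y\|_F$ whenever $\rank Y\le2k$.
\item $|\ip{\cT Y}{Y'}|\lesssim\delta\|Y\|_F\|Y'\|_F$ whenever both ranks are at most $4k$.
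\item $|\ip{\cT E}{E'}|\lesssim\nu$ for all $E,E'\in\cO$.
\item $|\ip E{\cT\Pi_EY_t^E}|\lesssim\nu\|Y_t^E\|_F$ for all $E\in\cO$ and $t\le T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Bernstein's inequality gives the bound on $\|h\|_2$ and $\|\xi\|_2\le2\sigma$. Then \ref{T1} gives $\|N_1\|_2,\|N_2\|_2,\|N\|_2\lesssim\nu$ and the bound on $\cA^*\xi$. Since $|\ip{N_j}Y|\lesssim\delta\|Y\|_F$ for $j\le2$, part (i) follows.

Part (ii) is \ref{T3}. Having $n-2$ rows instead of $n$ changes the bound by $O(1/n)$. Part (iii) follows from Bernstein's inequality and a union bound over at most $(9^D+1)^2$ pairs.

For (iv), note that $\ip E{\cT\Pi_EY_t^E}=\ip{\cB E}{\cB\Pi_EY_t^E}$. Given $\mathcal S$ and $\cB\Pi_E$, this is a centered Gaussian variable with variance $\|\cB\Pi_EY_t^E\|_2^2/n$. There are at most $e^{4D}$ pairs $(E,t)$, so with the stated probability all these variables are at most $C\nu\|\cB\Pi_EY_t^E\|_2$ in absolute value. Finally, (ii) gives $\|\cB\Pi_EY_t^E\|_2\lesssim\|Y_t^E\|_F$.
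\end{proof}

\begin{lemma}[Main induction]
\label{lem:master}
There is a constant $K$ with the following property. If \eqref{eq:cond} and the event of Lemma~\ref{lem:event} hold, and $Z_0$ is regular at scale $\rho$, then $Z_0,\dots,Z_T$ is admissible.
\end{lemma}

\begin{proof}
We prove three statements by induction on $t$. The true sequence and all virtual sequences are admissible up to time $t$. We have $\|W_s-W_s^E\|_F\le g_s$ for $s\le t$ and $E\in\cO$. The difference $\Delta_s-\Delta_s^E$ satisfies \eqref{eq:forcing} for $s<t$.

The case $t=0$ is trivial. Assume the statements for some $t<T$. Lemma~\ref{lem:track} gives $\|\err_t\|_F,\|\err_t^E\|_F\lesssim\sqrt k\,g_t$. For $E\in\cO$,
\[
\ip E{\cT Y_t}=\ip E{\cT\Pi_EY_t^E}+\ip E{\cT E}\ip E{Y_t^E}+\ip E{\cT(Y_t-Y_t^E)} .
\]
Apply (iv), (iii) and (ii) of Lemma~\ref{lem:event} to the three terms. This gives
\begin{equation}
|\ip E{\cT Y_t}|\lesssim\nu\sqrt k\,g_t+\delta g_t\lesssim\delta g_t .
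\label{eq:decoupled}
\end{equation}
By \eqref{eq:decomp}, \eqref{eq:net} and (i), it follows that $\|\Gamma_t\|_2\lesssim\delta g_t+\sigma\nu$.

Next, use $(\cT-\Pi_E\cT\Pi_E)Y=\ip E{\cT Y}E+\ip EY\Pi_E\cT E$ to write
\begin{align*}
\Delta_t-\Delta_t^E={}&\ip N{X_t-X_t^E}\Xh+\cK(X_t-X_t^E)+\Pi\Pi_E\cT\Pi_E(Y_t-Y_t^E)\\
&+\ip E{\cT Y_t}\Pi E+\ip E{Y_t}\Pi\Pi_E\cT E .
\end{align*}
By (i), (ii) and \eqref{eq:decoupled}, each of the first four terms has $\|\cdot\|_{(k)}$-norm $O(\delta g_t)$. In the fifth term, $\|\Pi\Pi_E\cT E\|_2\lesssim\nu$ by (iii) and \eqref{eq:net}. We bound its coefficient in two ways.

First, $|\ip E{Y_t}|\le\|Y_t\|_F\lesssim\sqrt k\,g_t$. Since $\Gamma_t-\Gamma_t^E$ is the sum of the last four terms, we obtain $\|\Gamma_t^E\|_2\lesssim\delta g_t+\sigma\nu$. The constants in the bounds on $\Gamma_t$ and $\Gamma_t^E$ do not depend on $K$ or $t$. We fix $K$ larger than both, and then take $c$ in \eqref{eq:cond} so small that $\bar\omega$ is as small as required. All sequences are now admissible up to time $t+1$.

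Second, $Y_t=\Pi\pi(V_t)$ by \eqref{eq:product}, and $\|\Xh\|_*\|\Xh\|_2\le\kappa$. Hence
\[
\|Y_t\|_2\le2\kappa\|V_t\|_2\lesssim\kappa g_t+\kappa\zeta q^t .
\]
This bounds $|\ip E{Y_t}|$ for $E=uv^\top$, while $\ip\Xh{Y_t}=0$ if $\chi=1$. Splitting the coefficient according to the two summands proves \eqref{eq:forcing} at time $t$. Lemma~\ref{lem:stab} now gives $\|W_{t+1}-W_{t+1}^E\|_F\le C\bar\omega g_{t+1}\le g_{t+1}$.
\end{proof}

\section{Proof of the main theorem}
\label{sec:proof}

From now on $K$ is fixed, so $\bar\omega\asymp\omega$. The following description of the initial point is proved in Appendix~\ref{app:spec}. Let $w_j=2^{-1/2}\cU^\top[u_j^\top,v_j^\top]^\top$ and $H^{\rm sur}=2\sum_{j=r+1}^ks_jw_jw_j^\top$.

\begin{lemma}
\label{lem:spec}
Under the hypotheses of Theorem~\ref{thm:main}, with probability at least $1-Ce^{-cD}$, the spectral initialization is regular at scale $\rho$ with an absolute constant $C_0$. Moreover, $\|\diag(0,0,\Gh_0)-H^{\rm sur}\|_2\lesssim\rho^2/\sigma_r$, and for $r<j\le k$
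\[
s_j\asymp\rho,\qquad \|P^\top u_j\|_2\lesssim\rho/\sigma_r,\qquad |u_j^\top\Xs v_j|\lesssim\rho^2/\sigma_r .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the events of Lemmas~\ref{lem:event} and~\ref{lem:spec}. By Lemma~\ref{lem:master}, Lemma~\ref{lem:track} applies for all $t\le T$. This gives the Frobenius bound. Since $s_j\asymp\rho$, we have $\|\sur_t\|_2\asymp g_t$ and $\sigma_1\theta_t\asymp\sigma_1m\rho g_t/\tau^2=\amp g_t$.

Observe that $\pi(\cF_t(H^{\rm sur}))=\sur_t$. Accordingly, write $\pi(V_t)=\sur_t+H_1+H_2$ with
\[
H_1=\pi\bigl(\diag(0,0,\Gh_t)-\cF_t(H^{\rm sur})\bigr),\qquad H_2=\pi\bigl(V_t-\diag(0,0,\Gh_t)\bigr).
\]
The matrices $\diag(0,0,\Gh_0)$ and $H^{\rm sur}$ have rank $m$ and nonzero eigenvalues of order $\rho$, and they differ by $O(\omega\rho)$. By \ref{T4}, their images under $H\mapsto H^\dagger+\eta t\,\mathsf P(H)$ differ by $O(\omega/g_t)$. By \ref{T4} again, their images under $\cF_t$ differ by $O(\omega g_t)$. Together with \eqref{eq:riccati} and \eqref{eq:blocks}, this gives
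\[
\rank H_1\le2m,\quad\|H_1\|_2\lesssim\omega g_t,\qquad
\rank H_2\le5r,\quad\|H_2\|_2\lesssim\omega g_t+(\rho+\zeta)q^t .
\]
If $\chi=0$, then $\vartheta_t=\zeta=0$, and \eqref{eq:law} follows from \eqref{eq:product}.

Let $\chi=1$. Then $\zeta=(m+r)\nu^2\sigma_1\le(\amp+1)\rho$ by \eqref{eq:rank}. It remains to identify $\vartheta_t$. Combining \eqref{eq:product}, \eqref{eq:M} and \eqref{eq:theta},
\[
\tau^2(\vartheta_t-\theta_t)=-\ip{\|h\|_2^2\Xs+\cA^*\xi}{\sur_t}+\ip{\tau N}{H_1+H_2}.
\]
By Lemmas~\ref{lem:event} and~\ref{lem:spec}, the first term is $O(mg_t(\rho^2/\sigma_r+\sigma\nu))=O(\omega m\rho g_t)$. Since $\|\tau N\|_2\lesssim\rho$, the second is $O(\omega m\rho g_t+r\rho\|H_2\|_2)$. Multiply by $\sigma_1/\tau^2$ and use \eqref{eq:rank}:
\[
\sigma_1|\vartheta_t-\theta_t|\lesssim\omega\amp g_t+\kappa\delta\|H_2\|_2 .
\]
Finally, $X_t-(1-\theta_t)\Xs-\sur_t=(\theta_t-\vartheta_t)\Xs+H_1+H_2$, which proves \eqref{eq:law}.
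\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
The upper bound follows from the theorem and $\rho q^t\le g_t$. For $t\ge t_0$ we have $g_t\asymp1/(\eta t)$ and
\[
\rho q^t/g_t\le2\eta\rho t\,e^{-\eta\sigma_rt/4}\lesssim\rho/\sigma_r\le\omega .
\]
Thus $\err_t=\sur_t-\chi\theta_t\Xs+O(\omega(1+\chi\amp)g_t)$. The main term has norm at least $(c\chi\amp-C)g_t$. Its norm is also at least $\|(I-PP^\top)\sur_tv_{r+1}\|_2\gtrsim g_t$, by Lemma~\ref{lem:spec}. These two bounds show that its norm is $\gtrsim(1+\chi\amp)g_t$, and \eqref{eq:two} follows when $\omega$ is small.

The right side of \eqref{eq:czz} is at least $g_t$ for all $t$. For $t_0\le t\le T$ it is of order $1/(\eta t)$, because $\est\le g_T$. This identifies the best constant.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:indep}]
Here $N=0$, so $\vartheta_t=\zeta=0$. Lemmas~\ref{lem:master} and~\ref{lem:track} give $\|\err_t\|_2\le\|V_t\|_2\lesssim g_t$.
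\end{proof}

\section{Conclusion}
\label{sec:concl}

With an overspecified rank, reusing the measurements for spectral initialization shrinks the signal by the factor $1-\theta_t$. This makes $(k-r)^2D/r_s$ the sample size needed for the population rate in operator norm, and splitting the sample removes the requirement. The Frobenius bound $\sqrt k\,g_t$ is the same in both cases, so it does not reveal the effect.

We do not know whether the shrinkage persists beyond the horizon in \eqref{eq:cond}, and in particular whether it affects the limit point under noise. The range $n\ll kD$, non-Gaussian measurements, and the optimal power of $\kappa$ are also open.

\appendix

\section{The rank-$k$ spectral estimator}
\label{app:spec}

\begin{proof}[Proof of Lemma~\ref{lem:spec}]
The law of $M$ does not depend on $\chi$, so we use the notation for $\chi=1$. Put $\bar y=\tau h+\xi$. Given $(h,\xi)$, we may write $\Pi\cA^*\bar y=n^{-1/2}\|\bar y\|_2\,\Pi\mathsf G$ with $\mathsf G$ a standard Gaussian matrix. Hence
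\[
M-\Xs=\alpha\Xh+n^{-1/2}\|\bar y\|_2\,\mathsf G,\qquad
\alpha=\ip h{\bar y}-\tau-n^{-1/2}\|\bar y\|_2\ip{\mathsf G}\Xh .
\]
Condition \eqref{eq:cond} gives $\sigma\le\omega\tau$. By Bernstein's inequality and \ref{T1}, with probability at least $1-Ce^{-D}$ we have $\|\bar y\|_2\asymp\tau$, $|\alpha|\lesssim\rho$, and $\|M-\Xs\|_2\lesssim\rho$.

\emph{The surplus.} Weyl's inequality gives $s_j\lesssim\rho$ for $j>r$. Compress $M$ to the orthogonal complements of the ranges of $P$ and $Q$. The result is $n^{-1/2}\|\bar y\|_2$ times a standard Gaussian matrix. Up to transposition it contains a $(d-r)\times k$ submatrix, where $d=\max\{d_1,d_2\}\ge8k$. So \ref{T1} gives $s_k\gtrsim\rho$ with probability at least $1-2e^{-cD}$.

For $j>r$, the vector $\Xs v_j=s_ju_j-(M-\Xs)v_j$ has norm $O(\rho)$, and so does $X^{\star\top}u_j$. This proves the bound on $P^\top u_j$. It also proves the bound on
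\[
u_j^\top\Xs v_j=(X^{\star\top}u_j)^\top Q\Sigma^{-1}P^\top(\Xs v_j).
\]
The $w_j$ are orthonormal eigenvectors of $\wt M$ with eigenvalues $s_j$. Hence $\wt{\Xs}[w_{r+1},\dots,w_k]=O(\rho)$, and the first $2r$ rows of $[w_{r+1},\dots,w_k]$ are $O(\rho/\sigma_r)$. All blocks of $H^{\rm sur}$ other than $00$ are therefore $O(\rho^2/\sigma_r)$.

\emph{The leading part.} Let $\mathcal C$ be the boundary of the rectangle $\sigma_r/2\le\operatorname{Re}z\le3\sigma_1$, $|\operatorname{Im}z|\le\sigma_1$. It encloses exactly the eigenvalues $s_1,\dots,s_r$ of $\wt M$. On $\mathcal C$ we have $\|(z-\wt{\Xs})^{-1}\|_2\lesssim1/|z|$, and $\oint_{\mathcal C}|z|^{-2}|dz|\lesssim1/\sigma_r$. Expanding the resolvent gives
\[
\sum_{j\le r}s_jw_jw_j^\top=\frac1{2\pi i}\oint_{\mathcal C}z(z-\wt M)^{-1}dz=\diag(\Sigma,0,0)+H^{(1)}+O(\rho^2/\sigma_r).
\]
By the residue theorem, the symmetric first-order term $H^{(1)}$ agrees with $\wt M-\wt{\Xs}$ in the blocks $++$ and $+0$. It vanishes in the blocks $--$, $-0$ and $00$. Its $+-$ block is obtained from
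\[
\tfrac12n^{-1/2}\|\bar y\|_2\,(Q^\top\mathsf G^\top P-P^\top\mathsf GQ)
\]
by multiplying entry $(i,j)$ by $\sigma_i/(\sigma_i+\sigma_j)\le1$. Applying \ref{T1} to each of the two terms shows that $H^{(1)}=O(\rho)$ with probability at least $1-Ce^{-D}$.

We have shown that
\[
W_0=\diag(2\Sigma,0,0)+2H^{(1)}+H^{\rm sur}+O(\rho^2/\sigma_r).
\]
This gives the first part of \eqref{eq:regular}, and also $\diag(0,0,G_0)=H^{\rm sur}+O(\rho^2/\sigma_r)$. The second part of \eqref{eq:regular} follows from $s_k\gtrsim\rho$. Since $G_0-\Gh_0=O(\rho^2/\sigma_r)$, the proof is complete.
\end{proof}

\section{The positive semidefinite model}
\label{app:psd}

Let $\Xs=P\Sigma P^\top$ be $d\times d$, and let the $A_i$ be standard Gaussian in the space of symmetric matrices. Consider
\[
F_{t+1}=F_t-\frac\eta n\sum_{i=1}^n\bigl(\ip{A_i}{F_tF_t^\top}-y_i\bigr)A_iF_t,
\]
where $F_0F_0^\top=\sum_{j\le k}s_ju_ju_j^\top$ is formed from the $k$ largest eigenvalues of $M$.

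Put $Z_t=\sqrt2F_t$, $D=d$ and $U_+=P$, and let $U_-$ be empty. Redefine $\wt Y=\cU^\top Y\cU$, $\pi(H)=\frac12\cU H\cU^\top$, $v_j=u_j$ and $w_j=\cU^\top u_j$. Then \eqref{eq:update} holds exactly. The proofs above apply after deleting the blocks with index $-$ and using the matrices $uu^\top$ in $\cO$. The only estimate that needs a different source is $s_k\gtrsim\rho$. For a Gaussian symmetric matrix of size $d-r\ge7k$, the $k$-th largest eigenvalue has median $\gtrsim\sqrt d$ for large $d$, by the semicircle law. It is a Lipschitz function of the entries, so it is $\gtrsim\sqrt d$ with probability at least $1-Ce^{-cd}$. Thus Theorem~\ref{thm:main} and Corollary~\ref{cor:sharp} hold for $X_t=F_tF_t^\top$.

Now take $r=1$, $\sigma_1=1$, $\eta=1/100$, $k=\lfloor\sqrt d\rfloor$, $n\asymp kd\log^3d$ and $\sigma=1/\log d$. Put $\varepsilon=\sigma\sqrt{d\log d/n}$ and $T=\lceil C_1/\varepsilon\rceil$, for any fixed $C_1$. As $d\to\infty$ we have $T\ge t_0$, $\omega\to0$, and $\|F_0F_0^\top-\Xs\|_2\to0$. With reused data, \eqref{eq:two} gives, with probability tending to one,
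\[
\frac{\|F_TF_T^\top-\Xs\|_2}{\varepsilon}\asymp\frac1{C_1}\sqrt{\frac k{\log^3d}}\longrightarrow\infty .
\]
Theorem~1(b) of \cite{zhuo}, in the numbering of the arXiv version, bounds this ratio by a constant for initial points in a fixed operator-norm ball. That statement therefore needs a restriction on how the initial point may depend on the data.

\begin{thebibliography}{99}\small

\bibitem{bolt} E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Communications in Mathematical Physics}, 325:333--366, 2014.

\bibitem{cp} E.~J. Cand\`es and Y.~Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Transactions on Information Theory}, 57(4):2342--2359, 2011.

\bibitem{czz} Y.~Chen, J.~Zhang, and L.~Zhang. Convergence rates of factorized gradient descent for overparameterized asymmetric matrix sensing with balancing regularization. arXiv:2610.19477, 2026.

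\bibitem{dirksen} S.~Dirksen. Dimensionality reduction with subgaussian matrices: A unified theory. \emph{Foundations of Computational Mathematics}, 16(5):1367--1396, 2016.

\bibitem{lh} Z.~Li and M.~Huang. Scaled gradient descent for ill-conditioned low-rank matrix recovery with optimal sampling complexity. arXiv:2604.00060, 2026.

\bibitem{mwcc} C.~Ma, K.~Wang, Y.~Chi, and Y.~Chen. Implicit regularization in nonconvex statistical estimation: Gradient descent converges linearly for phase retrieval, matrix completion, and blind deconvolution. \emph{Foundations of Computational Mathematics}, 20:451--632, 2020.

\bibitem{ssx} M.~Soltanolkotabi, D.~St\"oger, and C.~Xie. Implicit balancing and regularization: Generalization and convergence guarantees for overparameterized asymmetric matrix sensing. arXiv:2303.14244, 2023.

\bibitem{ss} D.~St\"oger and M.~Soltanolkotabi. Small random initialization is akin to spectral learning: Optimization and generalization guarantees for overparameterized low-rank matrix reconstruction. In \emph{Advances in Neural Information Processing Systems}, 2021.

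\bibitem{sz} D.~St\"oger and Y.~Zhu. Non-convex matrix sensing: Breaking the quadratic rank barrier in the sample complexity. In \emph{Conference on Learning Theory}, 2025. arXiv:2408.13276.

\bibitem{tu} S.~Tu, R.~Boczar, M.~Simchowitz, M.~Soltanolkotabi, and B.~Recht. Low-rank solutions of linear matrix equations via Procrustes flow. In \emph{International Conference on Machine Learning}, pages 964--973, 2016.

\bibitem{ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{wedin} P.-\AA. Wedin. Perturbation theory for pseudo-inverses. \emph{BIT}, 13:217--232, 1973.

\bibitem{xdd} N.~Xiong, L.~Ding, and S.~S. Du. How over-parameterization slows down gradient descent in matrix sensing: The curses of symmetry and initialization. In \emph{International Conference on Learning Representations}, 2024.

\bibitem{zhuo} J.~Zhuo, J.~Kwon, N.~Ho, and C.~Caramanis. On the computational and statistical complexity of over-parameterized matrix sensing. \emph{Journal of Machine Learning Research}, 25(169):1--47, 2024. arXiv:2102.02756.

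\end{thebibliography}
\end{document}
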